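\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newcommand{\E}{\operatorname{E}}
\renewcommand{\P}{\operatorname{P}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\re}{\operatorname{Re}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Recovering Markov Tail Chains from Exceedance Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The tail chain of a regularly varying Markov process is usually estimated from ratios of consecutive observations. We ask what can be learned about it if only the dates and signs of the exceedances of one high threshold are recorded. Under a regularity condition, the joint exceedance probabilities at no more than four time points determine the whole standardized tail chain, up to an explicit one-parameter symmetry. For nonnegative chains, we characterize without any regularity condition all pairs that exceedance times cannot separate. Such pairs exist, but a simple criterion rules them out for standard models. In those models, extremal time reversibility is a property of the signed exceedance times alone, and in the nonnegative case the increment distribution can be estimated consistently from a binary sequence. We also show that the cluster size distribution of a nonnegative chain is the equilibrium distribution of the length of a run of exceedances.
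\end{abstract}

\section{Introduction}

A record of extreme events often states when they occurred but not how large they were. A gauge may saturate, or an archive may list only the days on which a dike was overtopped. Such a record shows whether extremes cluster. It seems to say little about the chance that one large value is followed by another one twice as large.

For a general stationary series, this impression is correct. Its extremal dependence is described by the tail process (Basrak and Segers, 2009), and every limiting law of exceedance times is also produced by a tail process whose nonzero values are all equal (Jan{\ss}en and Segers, 2022, Remark~2.3).

Markov chains leave less room. Their tail process is typically a multiplicative random walk, with one increment distribution for positive states and one for negative states (Smith, 1992; Perfekt, 1994; Jan{\ss}en and Segers, 2014). Drees, Segers and Warcho\l{} (2015) estimate these two distributions from ratios of consecutive observations. They remove the tail index by passing to signs and ranks, and they compare forward and backward increments to see whether large gains and losses are time reversible. Later estimators of the tail process rely on magnitudes as well (Davis et al., 2018; Drees et al., 2021). One may ask whether the ranks can be discarded too. Do the signed exceedance times determine the increment distributions, and do they reveal the direction of time?

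The literature on exceedance times deals with summaries such as the extremogram (Davis and Mikosch, 2009), cluster sizes (Robert, 2009; B\"ucher and Jennessen, 2020) and run lengths (Oesting and Schnurr, 2019). The closest inverse results known to us concern ordinary random walks. Kwa\'snicki (2019) recovers the step law from the laws of the positive parts of the partial sums, which retain magnitudes. Larsen (2024) proves that most centered, finitely supported walks on $\ZZ$ are determined up to reflection by their return probabilities; see Belmans et al.\ (2026) for counterexamples in higher dimensions. In our problem the data are indicators, the step law is nonparametric, and the walk may be killed and may switch between two regimes.

We answer both questions in the affirmative, apart from exceptions which come from a M\"obius change of variable in the Mellin transform of the increments. For regular real-valued chains, four time points suffice (Theorem~\ref{thm:four}), whereas two do not. For nonnegative chains, we obtain a necessary and sufficient condition for equality of the laws of the exceedance times, with no assumptions on the increments (Theorem~\ref{thm:all}). The same calculus shows that cluster sizes can be read off from run lengths (Theorem~\ref{thm:runs}).

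Section~\ref{sec:prelim} introduces the exceedance coefficients. The identification results are stated in Section~\ref{sec:ident} and turned into consistent estimators in Section~\ref{sec:asym}. Section~\ref{sec:ex} treats standard models and an exceptional one. All proofs are collected in Section~\ref{sec:app}.

Throughout, $x^+=\max(x,0)$, and $\delta_y$ is the unit mass at $y$. Products and powers of measures on $\RR$ are convolutions, and $\hat\nu(s)=\int e^{sy}\,\nu(\diff y)$.

\section{Exceedance times of Markov tail chains}
\label{sec:prelim}

Let $(X_t)_{t\in\ZZ}$ be stationary and jointly regularly varying with index $\alpha$. Applying the map $x\mapsto\sign(x)|x|^\alpha$ to the data and to the threshold leaves the exceedance times unchanged. We therefore take $\alpha=1$. The increments below are thus the standardized ones, denoted by $A_1^*$ and $B_1^*$ in Drees et al.\ (2015).

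Given $|X_0|>u$, the finite-dimensional distributions of $(X_t/u)$ converge as $u\to\infty$ to those of $Y_t=|Y_0|\,\Theta_t$. Here $\P[|Y_0|>y]=1/y$ for $y\ge1$, and $|Y_0|$ is independent of $(\Theta_t)$. We assume that $(\Theta_t)$ is a \emph{Markov spectral tail chain}, or chain for short. That is, for $t\ge1$,
\[
 \Theta_t=\begin{cases}\Theta_{t-1}A_t&\text{if }\Theta_{t-1}\ge0,\\ \Theta_{t-1}B_t&\text{if }\Theta_{t-1}<0,\end{cases}
\]
where $(A_t)$ and $(B_t)$ are i.i.d.\ sequences, independent of each other and of $\Theta_0$. The same holds backward in time, with increments $A_{-t}$ and $B_{-t}$.

For $a=\pm1$, put $p_a=\P[\Theta_0=a]$. For signs $a,b$ with $p_a,p_b>0$, define
\[
 \mu_{ab}(\diff y)=\P[\,b\Theta_1>0,\ \log|\Theta_1|\in\diff y\mid\Theta_0=a\,],\qquad M=(\mu_{ab}),\qquad W(s)=(\hat\mu_{ab}(s)).
\]
The time-change formula (Drees et al., 2015, Lemma~3.1) gives $\E|\Theta_1|\le1$, so that $W(s)$ is defined for $0\le\re s\le1$. It also gives the matrix of the time-reversed chain,
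\begin{equation}\label{eq:rev}
 W^{\leftarrow}_{ab}(s)=(p_b/p_a)\,W_{ba}(1-s).
\end{equation}
The law of the chain is thus determined by $(p_a)$ and $M$. The chain is \emph{reversible} if $W^\leftarrow=W$. It is \emph{nonnegative} if $p_{+1}=1$. In that case $M$ is a single measure $\mu$, the law of $\log A_1$ restricted to $\{A_1>0\}$.

For times $0=t_0<\dots<t_m$ and signs $a_0,\dots,a_m$, the \emph{exceedance coefficient of order $m+1$} is
\begin{equation}\label{eq:coef}
 \lim_{u\to\infty}\frac{\P[a_0X_{t_0}>u,\dots,a_mX_{t_m}>u]}{\P[|X_0|>u]}=\E\Big[\min_{0\le i\le m}(a_i\Theta_{t_i})^+\Big].
\end{equation}
By stationarity and inclusion--exclusion, these coefficients carry exactly the same information as the law of the sequence $(\sign(Y_t)\mathbf 1(|Y_t|>1))_{t\in\ZZ}$. For a nonnegative chain we denote \eqref{eq:coef} by $\chi(T)$, where $T=\{t_0,\dots,t_m\}$. The sequence $\chi_k=\chi(\{0,k\})$ is the extremogram.

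\section{Identifying Markov spectral tail chains}
\label{sec:ident}

\subsection{Conjugate chains}

The \emph{span} of a chain is the largest $h>0$ such that all $\mu_{ab}$ are carried by $h\ZZ$. If there is no such largest number, the span is $h=0$. Put
\[
 \zeta_0(s)=\frac{s}{1-s},\qquad
 \zeta_h(s)=\frac{\sinh(hs/2)}{\sinh(h(1-s)/2)}=e^{h/2}\,\frac{e^{hs}-1}{e^h-e^{hs}},\quad h>0.
\]
Each $\zeta_h$ is an increasing bijection from $(0,1)$ onto $(0,\infty)$. For $0\le s\le1$, let
\[
 U_{ab}(s)=\int\min(e^y,e^{sy})\,\mu_{ab}(\diff y),\qquad V_{ab}(s)=\int\min(1,e^{sy})\,\mu_{ab}(\diff y).
\]
The matrix functions $U$ and $V$ determine $M$, because $W=U+V-U(0)$.

We mark the quantities belonging to a second chain with a tilde. Two chains are called \emph{conjugate} if they have the same $(p_a)$ and if there exists $\lambda>0$ such that, for $s,\tilde s\in(0,1)$,
\begin{equation}\label{eq:conj}
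 \tilde U(\tilde s)=U(s)\quad\text{and}\quad\tilde V(\tilde s)=V(s)\qquad\text{whenever}\quad\zeta_{\tilde h}(\tilde s)=\lambda\,\zeta_h(s).
\end{equation}
A given chain has at most one conjugate for each pair $(\tilde h,\lambda)$.

\begin{proposition}\label{prop:suff}
Conjugate chains have the same exceedance coefficients of all orders.
\end{proposition}

Distinct conjugate chains exist; see Section~\ref{sec:twins}. They are excluded by the following condition. Recall that an entire function $f$ is of exponential type if $|f(y)|\le Ce^{C|y|}$ on the complex plane for some $C$.
\begin{description}
\item[(E)] The span is zero. On each of the half-lines $(0,\infty)$ and $(-\infty,0)$, at least one of the measures $\mu_{ab}$ fails to have a density that extends to an entire function of exponential type.
\end{description}

\begin{proposition}\label{prop:rigid}
A chain satisfying (E) is conjugate only to itself.
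\end{proposition}

\subsection{Real-valued chains}

For $s\in[0,1]$, let $\Lambda(s)$ be the spectral radius of $W(s)$. We call a chain \emph{regular} if the following holds.
\begin{description}
\item[(R)] The matrix $W(1/2)$ is irreducible, some diagonal entry $\mu_{aa}$ has a nonzero absolutely continuous component, and $\Lambda'(\tau)=0$ for some $\tau\in(0,1)$.
\end{description}
By Rolle's theorem, the last requirement is met if $\Lambda(0)=\Lambda(1)$. This covers reversible chains, by \eqref{eq:rev}. It also covers stochastic recurrence equations under Kesten's conditions, provided the multiplier has no atom at zero.

\begin{theorem}\label{thm:four}
For two regular chains, the following are equivalent:
\begin{enumerate}
\item[(i)] their exceedance coefficients of order at most four coincide;
\item[(ii)] they are conjugate, with $h=\tilde h=0$;
\item[(iii)] all their exceedance coefficients coincide.
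\end{enumerate}
If one of the chains satisfies (E), these statements imply that the two chains have the same law.
\end{theorem}

\begin{remark}\label{rem:order}
Order two is not enough, since a nonnegative chain and its reversal have the same extremogram. The proof shows that $\tau$ is unique and that the coefficients of order at most three, together with $\tau$, determine a regular nonnegative chain. We do not know whether four can be replaced by three in the theorem.
\end{remark}

\subsection{Nonnegative chains}

For nonnegative chains, no regularity is needed. The law of $A_1$ may be any element of the set $\mathcal P$ of distributions on $[0,\infty)$ with mean at most one. Call the chain \emph{two-sided} if $\P[0<A_1<1]>0$ and $\P[A_1>1]>0$, and \emph{one-sided} otherwise.

\begin{theorem}\label{thm:all}
Two nonnegative chains have the same exceedance coefficients if and only if either both are one-sided and $\chi_1=\tilde\chi_1$, or both are two-sided and they are conjugate. In particular, a nonnegative chain satisfying (E) is determined by its exceedance coefficients among all chains.
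\end{theorem}

The exceedance times of a one-sided chain thus retain a single number. Those of a two-sided chain retain everything except at most two numbers.

\begin{corollary}\label{cor:rev}
Suppose that a chain satisfies (E) and is nonnegative or regular. Then it is reversible if and only if $(X_t)$ and $(X_{-t})$ have the same exceedance coefficients. In the regular case it suffices to compare those of order at most four.
\end{corollary}

Although the extremogram does not determine the chain, it does determine the cluster size distribution. Let $N=\sum_{t\ge1}\mathbf 1(Y_t>1)$ and $\theta=\P[N=0]$. The cluster size $K$ has the law of $1+N$ given $\sup_{t<0}Y_t\le1$. Under the usual mixing and anticlustering conditions, $\theta$ is the extremal index and $K$ is the cluster size in the compound Poisson limit (Basrak and Segers, 2009). The run length $L$ has the law of $\min\{t\ge1:Y_t\le1\}$ given $Y_{-1}\le1$. A cluster may consist of many runs.

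\begin{theorem}\label{thm:runs}
For a nonnegative chain with $\P[A_1=1]<1$,
\begin{equation}\label{eq:gf}
 \sum_{j\ge0}\P[K>j]\,z^j=\sum_{j\ge0}\chi(\{0,\dots,j\})\,z^j=\exp\Big(\sum_{k\ge1}\frac{\chi_k}{k}z^k\Big),\qquad|z|\le1.
\end{equation}
Consequently,
\begin{equation}\label{eq:equil}
 \P[K=j]=\frac{\P[L\ge j]}{\E[L]},\quad j\ge1,\qquad\text{and}\qquad\theta=\frac{2\E[L]}{\E[L(L+1)]}.
\end{equation}
\end{theorem}

\begin{remark}
In particular, $\P[K=1]=1-\chi_1$, and $\P[K=j]$ is nonincreasing in $j$. For general stationary series there is no such restriction (Borovkov and Novak, 2010). As a statement about random walks, \eqref{eq:gf} is a close relative of the identities of Baxter (1960) and Wendel (1960), and fluctuation theory was already used by Hooghiemstra and Meester (1996) to compute extremal indices and cluster size probabilities. What we add is the link with the extremogram and with run lengths.
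\end{remark}

\section{Large sample theory}
\label{sec:asym}

Let $X_t\ge0$, and suppose that only $I_i=\mathbf 1(X_i>u_n)$, $1\le i\le n$, is observed. Set $I_i=0$ for $i>n$ and, with $0/0=0$,
\[
 \hat\chi_n(T)=\frac{\sum_{i=1}^n\prod_{t\in T}I_{i+t}}{\sum_{i=1}^nI_i},\qquad
 \hat\pi_n(j)=\frac{\text{number of runs of ones of length at least }j}{\sum_{i=1}^nI_i}.
\]
For $G\in\mathcal P$, let $\chi_G(T)$ be the right-hand side of \eqref{eq:coef} when $A_1$ has law $G$. Let $\hat G_n$ minimize
\[
 d(\hat\chi_n,\chi_G)=\sum_T3^{-\max T}\,|\hat\chi_n(T)-\chi_G(T)|
\]
over $G\in\mathcal P$, where the sum runs over the finite sets of integers with minimum zero.

\begin{proposition}\label{prop:cons}
Suppose that $(X_t)$ is strongly mixing at a geometric rate and that $v_n=\P[X_0>u_n]$ satisfies $v_n\to0$ and $nv_n/\log n\to\infty$.
\begin{enumerate}
\item[(i)] Under (E), the L\'evy distance between $\hat G_n$ and the law of $A_1$ tends to zero in probability.
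\item[(ii)] If $\P[A_1=1]<1$, then $\sum_{j\ge1}|\hat\pi_n(j)-\P[K=j]|\to0$ in probability.
\end{enumerate}
\end{proposition}

The estimator $\hat\pi_n$ needs no block length or other declustering parameter, in contrast to those of Robert (2009) and B\"ucher and Jennessen (2020). The price is the Markov assumption. For $\hat G_n$ we claim no rate of convergence. Identification uses arbitrarily large lags, and $\hat G_n$ is not meant to replace estimators based on magnitudes when these are available.

\section{Examples}
\label{sec:ex}

\subsection{Copula-based Markov processes}

Take symmetric margins and the t-copula with $\kappa$ degrees of freedom and correlation $\rho$. By Drees et al.\ (2015, Example~8.1), the chain is reversible and its increments have positive densities on both half-lines. Hence (R) holds. The density of $\mu_{++}$ is proportional to
\[
 e^{y/\kappa}\,\{1-\rho^2+(e^{y/\kappa}-\rho)^2\}^{-(\kappa+2)/2}.
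\]
This function is analytic on $\RR$, and its continuation blows up at the nearest complex zeros of the term in braces. It agrees with an entire function on neither half-line, so (E) holds.

\subsection{Stochastic recurrence equations}

Let $X_t=C_tX_{t-1}+D_t$ satisfy Kesten's conditions, with $\E|C_1|^\alpha=1$. After standardization, $A_1$ and $B_1$ are distributed as $\sign(C_1)|C_1|^\alpha$, and $\Lambda(s)=\E|C_1|^{\alpha s}$. If $C_1$ is $N(c,\sigma^2)$, or if $C_1=cZ^2$ with $Z$ standard normal as for the squared ARCH(1) process, then the density of $\mu_{++}$ is proportional to
\[
 \exp\{y/\alpha-(e^{y/\alpha}-c)^2/(2\sigma^2)\}\qquad\text{or}\qquad\exp\{y/(2\alpha)-e^{y/\alpha}/(2c)\},
\]
respectively. Both functions are entire and grow doubly exponentially along a horizontal line. Thus (R) and (E) hold.

For the squared ARCH(1) process, $A_1$ has all positive moments and $A_{-1}$ does not. By Corollary~\ref{cor:rev}, some coefficient of order three or four differs from its mirror image.

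\subsection{An irreversible chain with reversible exceedance times}
\label{sec:twins}

Let $A_1$ take the values $1/3$, $1$ and $3$ with probabilities $3/8$, $1/2$ and $1/8$. Let $\tilde A_1$ have density $3x/2$ on $(0,1)$ and $x^{-3}/2$ on $(1,\infty)$. Both have mean one, and the spans are $h=\log3$ and $\tilde h=0$. With $g(\zeta)=1-(4+4\zeta/\sqrt3)^{-1}$ and $\lambda=2/\sqrt3$, one finds
\begin{align*}
 U(s)&=\frac{5+3^s}8=g(\zeta_h(s)),&\tilde U(s)&=\frac12+\frac1{2(2-s)}=g(\zeta_0(s)/\lambda),\\
 V(s)&=\frac{5+3^{1-s}}8=g(1/\zeta_h(s)),&\tilde V(s)&=\frac14+\frac3{2(2+s)}=g(\lambda/\zeta_0(s)).
\end{align*}
The two chains are conjugate. For instance, both have $\chi_1=3/4$, $\chi_2=5/8$ and $\chi(\{0,1,3\})=129/256$.

The first chain is reversible. The second one is not, since $\P[\tilde A_1>1]=1/4$ and $\P[\tilde A_{-1}>1]=1/2$. The second chain and its reversal are therefore distinct regular chains with the same exceedance coefficients. So (E) cannot be dropped from Theorem~\ref{thm:four} or Corollary~\ref{cor:rev}.

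\section{Appendix}
\label{sec:app}

\subsection{An algebra of measures}

Let $\mathcal M$ be the convolution algebra of signed measures $\nu$ with $\int(1+e^y)\,|\nu|(\diff y)<\infty$. Scalars are identified with multiples of $\delta_0$. Define linear maps on $\mathcal M$ by integrating the kernels
\[
 R\delta_y=e^{\min(y,0)}\,\delta_{y^+},\qquad Q\delta_y=\delta_{\min(y,0)},\qquad\eps(\delta_y)=e^{\min(y,0)}.
\]
Then $U_{ab}=\widehat{R\mu_{ab}}$ and $V_{ab}=\widehat{Q\mu_{ab}}$, and
\begin{equation}\label{eq:RQ}
 R\nu+Q\nu=\nu+\eps(\nu),\qquad\eps(R\nu)=\eps(\nu).
\end{equation}
The map $R$ is a projection. Its range consists of the measures on $[0,\infty)$, on which $\eps$ is the total mass and hence multiplicative. Its kernel consists of the measures on $(-\infty,0]$ with $\hat\nu(1)=0$. Both are subalgebras. Applying $R$ to $(f-Rf)(g-Rg)\in\ker R$ yields the identity of Baxter (1960),
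\begin{equation}\label{eq:baxter}
 (Rf)(Rg)=R(f\,Rg+g\,Rf-fg).
\end{equation}

Define \emph{words} recursively by $[\,]=1$ and $[f_1,\dots,f_m]=R(f_m[f_1,\dots,f_{m-1}])$. By induction, $[\delta_{y_1},\dots,\delta_{y_m}]$ has mass $e^{\ell}$ at the point $y_1+\dots+y_m-\ell$, where $\ell=\min(0,y_1,\dots,y_1+\dots+y_m)$. A similar induction applies to $Q$, and so
\begin{equation}\label{eq:words}
 \eps[f_1,\dots,f_m]=\eps\big(f_1Q(f_2\cdots Qf_m)\big)=\int e^{\ell}\,f_1(\diff y_1)\cdots f_m(\diff y_m).
\end{equation}
For $f_i=(M^{t_i-t_{i-1}})_{a_{i-1}a_i}$, this is the coefficient \eqref{eq:coef} divided by $p_{a_0}$.

Finally, fix $h\ge0$ and consider the measures carried by $h\ZZ$, with no restriction if $h=0$. Define $\nu^\sharp$ by $\nu^\sharp(\zeta_h(s))=\hat\nu(s)$. This makes sense because $\zeta_h$ is a M\"obius function of $e^{hs}$, or of $s$ if $h=0$. The line $\re s=1/2$ corresponds to the unit circle, $s=0$ to $\zeta=0$, and $s=1$ to $\zeta=\infty$.

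The function $(R\nu)^\sharp$ is bounded and analytic in $|\zeta|<1$, with value $\eps(\nu)$ at zero. The functions $(Q\nu)^\sharp$ and $(\nu-R\nu)^\sharp$ are bounded and analytic in $|\zeta|>1$, and the latter vanishes at infinity. On the unit circle, the map $\sharp$ therefore turns convolution into multiplication, $R$ into deletion of the negative Fourier modes, and $\eps$ into the zeroth Fourier coefficient.

\subsection{Proofs}

\begin{proof}[Proof of Proposition~\ref{prop:suff}]
The argument is the familiar rescaling of the symbol of a Toeplitz matrix. For an entry $\mu=\mu_{ab}$, put $u=(R\mu)^\sharp$ and $v=(Q\mu)^\sharp$. Define $\tilde u$ and $\tilde v$ likewise, using $\tilde h$. By \eqref{eq:conj} and the identity theorem,
\begin{equation}\label{eq:uv}
 u(\zeta)=\tilde u(\lambda\zeta)\ \text{ near }0,\qquad v(\zeta)=\tilde v(\lambda\zeta)\ \text{ near }\infty.
\end{equation}
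If $\lambda=1$, then $\mu^\sharp=\tilde\mu^\sharp$ on the unit circle for every entry, and the claim follows from \eqref{eq:words}.

Otherwise we may assume $\lambda>1$. Then $v$ extends to a bounded analytic function on $|\zeta|>1/\lambda$. Hence $w_{ab}=u+v-u(0)$ is bounded and analytic on the annulus $1/\lambda<|\zeta|<1$. Its boundary values are $\mu^\sharp(\zeta)$ on the outer circle and $\tilde\mu^\sharp(\lambda\zeta)$ on the inner one.

The bounded analytic functions on the annulus form an algebra. It is closed under deletion of the negative Laurent terms, because the sum of these terms is bounded near the outer circle and the sum of the others is bounded near the inner circle. Taking radial limits on either circle respects products, this deletion, and the constant term. For both chains, \eqref{eq:words} is therefore the constant term of one and the same function built from the $w_{ab}$.
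\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rigid}]
We have $h=0$, and \eqref{eq:uv} holds for every entry. Suppose that $\lambda<1$. Then $u$ extends analytically to a disc of radius larger than one. The same is true if $\lambda=1$ and $\tilde h>0$. Indeed, $\widehat{R\tilde\mu}$ is then a power series in $e^{\tilde hs}$ with radius of convergence at least $e^{\tilde h}$, while $|\zeta|\le1$ corresponds to $|e^{\tilde hs}|\le e^{\tilde h/2}$.

In both cases $u$ is analytic at $\zeta=-1$, which corresponds to $s=\infty$. For large negative $s$ we get $\widehat{R\mu}(s)=\sum_{k\ge0}c_k(-s)^{-k}$ with $|c_k|\le C^{k+1}$. By uniqueness of Laplace transforms, $\mu$ has the density $\sum_{k\ge1}c_ky^{k-1}/(k-1)!$ on $(0,\infty)$. This function is entire of exponential type. As this holds for all entries, (E) is contradicted.

If $\lambda>1$, then $v$ is analytic at $-1$, and the same contradiction arises on $(-\infty,0)$. Thus $\lambda=1$ and $\tilde h=0$, whence $\tilde M=M$.
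\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:four}]
In view of the two propositions, only the implication from (i) to (ii) remains. Call a quantity \emph{known} if it is determined by the coefficients of order at most four. The probabilities $p_a$ are known, being the coefficients of order one.

As in Larsen (2024), Laplace's method applied to two-point data reveals only the even part of a function near a saddle point. We use the additional time points to obtain a second, independent equation.

\emph{Step 1: the saddle point.} Put $\Lambda_0=\Lambda(\tau)$, and let $\mu_{aa}$ be the entry named in (R). We claim that $\Lambda''(\tau)>0$. This is clear if there is only one sign. Otherwise, with $b=-a$, the characteristic equation reads
\[
 1=\sum_{k\ge1}\Lambda^{-k}g_k,\qquad g_1=W_{aa},\qquad g_k=W_{ab}W_{bb}^{k-2}W_{ba}\quad(k\ge2),
\]
where $W_{bb}<\Lambda$ by irreducibility. Two differentiations at $\tau$ give
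\[
 \Lambda''(\tau)\sum_kk\Lambda_0^{-k-1}g_k(\tau)=\sum_k\Lambda_0^{-k}g_k''(\tau).
\]
The right-hand side is positive, since each $g_k$ is the transform of a positive measure and $g_1''>0$. As every stationary point of $\Lambda$ is a strict local minimum, $\tau$ is unique.

By the Perron--Frobenius theorem, uniformly in a small complex disc around $\tau$,
\begin{equation}\label{eq:PF}
 W(s)^n=\Lambda(s)^n\,\Pi(s)+O(q^n\Lambda_0^n)
\end{equation}
for some $q<1$. Here $\Lambda$ and $\Pi$ are analytic, $\Pi$ has trace one, and $\Pi(\tau)$ has positive entries.

For $\delta>0$, the Riemann--Lebesgue lemma gives $\sup_{|y|\ge\delta}|W_{aa}(\tau+iy)|<W_{aa}(\tau)$. Decreasing one entry of an irreducible nonnegative matrix decreases its spectral radius strictly. Hence $\Lambda_0^{-n}W(\tau+iy)^n$ is exponentially small, uniformly in $|y|\ge\delta$.

Define analytic functions $s(x)$ and $z(x)$ near $x=0$ by
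\[
 \Lambda(s(x))=\Lambda_0e^{x^2},\qquad s(0)=\tau,\qquad s'(0)>0,\qquad z(x)=\zeta_0(s(x))/\zeta_0(\tau).
\]
Both are real for real $x$, with $z(0)=1$ and $z'(0)>0$.

\emph{Step 2: two expansions.} Let $\mathcal C$ be the line $\re s=\tau$, directed upward, with a small detour to the right of $\tau$. For $\xi\in\mathcal M$,
\[
 \eps(\xi)=\frac1{2\pi i}\int_{\mathcal C}\hat\xi(s)\,\frac{\diff s}{s(1-s)},\qquad
 \widehat{R\xi}(\tau)=\frac1{2\pi i}\int_{\mathcal C}\hat\xi(s)\,\frac{(1-\tau)\,\diff s}{(s-\tau)(1-s)}.
\]
For point masses this follows from the residue theorem, and in general from Fubini's theorem. Near $\tau$, the two differentials equal $\diff z/z$ and $\diff z/(z-1)$.

Now let $a$ be any sign with $p_a>0$, and let $\nu\in\mathcal M$. Put $\omega_n=(M^n)_{aa}$ and $F(x)=\hat\nu(s(x))\,\Pi_{aa}(s(x))$. We claim that the sequences $\Lambda_0^{-n}\eps(\omega_n\nu)$ and $\Lambda_0^{-n}\widehat{R(\omega_n\nu)}(\tau)$ have complete asymptotic expansions
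\begin{equation}\label{eq:exp}
 \frac{\gamma_{-1}}2+\frac1{2\pi}\sum_{k\ge0}(-1)^k\,\Gamma(k+\tfrac12)\,\gamma_{2k}\,n^{-k-1/2},
\end{equation}
where $\sum_{k\ge-1}\gamma_kx^k$ is the Laurent series of $Fz'/z$ and of $Fz'/(z-1)$, respectively.

Indeed, by Step~1, only an exponentially small error is made by restricting the integrals to a small disc and dropping the remainder in \eqref{eq:PF}. What is left is $(2\pi i)^{-1}\int e^{nx^2}\sum_k\gamma_kx^k\,\diff x$, along a path whose endpoints satisfy $\re x^2<0$. With another such error, the path can be replaced by a symmetric segment of the imaginary axis with a detour to the right of zero. The pole contributes $\gamma_{-1}/2$ and the other odd terms cancel. Watson's lemma, applied to the even terms, gives \eqref{eq:exp}.

The leading term of the first expansion shows that
\begin{equation}\label{eq:ratio}
 \eps(\omega_k)^{1/k}\to\Lambda_0,\qquad\eps(\omega_k\nu)/\eps(\omega_k)\to\hat\nu(\tau),\qquad k\to\infty.
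\end{equation}
In particular, $\Lambda_0$ is known.

\emph{Step 3: the known even parts.} Let $\nu=1$ or $\nu=R\mu_{ba}$. By \eqref{eq:words}, the numbers $\eps(\omega_n\nu)$ and $\eps(\omega_kR(\omega_n\nu))$ are known. Letting $k\to\infty$ for fixed $n$ and using \eqref{eq:ratio}, we see that $\widehat{R(\omega_n\nu)}(\tau)$ is known. So all $\gamma_{2k}$ in both expansions are known.

Next let $\nu=Q\mu_{ab}$. The second expression in \eqref{eq:words} shows in the same way that $\eps(\omega_n\nu)$ and $\widehat{Q(\omega_n\nu)}(\tau)$ are known. By \eqref{eq:RQ}, so is $\widehat{R(\omega_n\nu)}(\tau)-\hat\omega_n(\tau)\hat\nu(\tau)$. After division by $\Lambda_0^n$, the subtracted term is constant up to an exponentially small error. It does not affect the half-integer powers in \eqref{eq:exp}, and again all $\gamma_{2k}$ are known.

For all three choices of $\nu$, the analytic functions
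\begin{equation}\label{eq:even}
 \frac{F(x)z'(x)}{z(x)}+\frac{F(-x)z'(-x)}{z(-x)},\qquad
 \frac{F(x)z'(x)}{z(x)-1}+\frac{F(-x)z'(-x)}{z(-x)-1}
\end{equation}
are therefore known near zero.

\emph{Step 4: inversion.} Take $\nu=1$ and sum over $a$. Since $\Pi$ has trace one, \eqref{eq:even} becomes the pair of logarithmic derivatives of
\[
 q_1(x)=\frac{z(x)}{z(-x)},\qquad q_2(x)=\frac{z(x)-1}{z(-x)-1}.
\]
As $q_1(0)=1$ and $q_2(0)=-1$, both functions are known near zero. Hence so is
\[
 z(-x)=\frac{1-q_2(x)}{q_1(x)-q_2(x)}.
\]
The determination of $\Lambda_0$ and $z$ has used coefficients of order at most three. Given $\tau$, these yield $s(x)$ and thus $\Lambda$, which equals $\hat\mu$ for a nonnegative chain. This proves the claim in Remark~\ref{rem:order}.

For small real $x\ne0$, \eqref{eq:even} is now a linear system for $F(x)$ and $F(-x)$ with known coefficients. Those in the first equation are both positive, and those in the second have opposite signs. The system is thus nonsingular, and $F$ is known for each of the three choices of $\nu$.

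Dividing by the solution for $\nu=1$, we find that $U(s(x))$ and $V(s(x))$ are known. For two chains satisfying (i), this gives \eqref{eq:conj} for $s$ near $\tau$, with $\lambda=\zeta_0(\tilde\tau)/\zeta_0(\tau)$. By analyticity it holds on $(0,1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
For $x,y\ge0$ we have $\min(1,xy)\ge\min(1,x)\min(1,y)$. The inequality is strict exactly when one argument lies in $(0,1)$ and the other in $(1,\infty)$. So a chain is one-sided if and only if $\chi_2=\chi_1^2$. In that case $A_1\le1$ almost surely or $A_1\in\{0\}\cup[1,\infty)$ almost surely, and \eqref{eq:coef} gives $\chi(T)=\chi_1^{\max T}$.

By Propositions~\ref{prop:suff} and~\ref{prop:rigid}, and since (E) implies two-sidedness, it remains to prove that two-sided chains with the same coefficients are conjugate. In this proof, \emph{known} means determined by the coefficients of all orders.

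\emph{Step 1: mixed moments.} By \eqref{eq:baxter} and induction on the total length, a product of two words in the letters $\mu,\mu^2,\dots$ is a linear combination of such words, with coefficients that do not depend on $\mu$. This is the product rule of Cartier (1972). In particular, $(R\mu)^j$ is such a combination. By \eqref{eq:words}, $\eps(\mu^k(R\mu)^j)$ is known for all $j,k\ge0$. Since $Q\mu=\mu-R\mu+\chi_1$, all the numbers $\eps((R\mu)^j(Q\mu)^k)$ are known. We evaluate them asymptotically by the tilting method of Bahadur and Ranga Rao (1960).

\emph{Step 2: a concave function.} By two-sidedness, the positive measures $R\mu$ and $Q\mu$ both have an atom at zero and some mass elsewhere. On $(0,1)$ we thus have $(\log U)'>0>(\log V)'$, and both logarithms have positive second derivatives. Therefore $-(\log U)'/(\log V)'$ is an increasing diffeomorphism from $(0,1)$ onto an open interval $J\subset(0,\infty)$.

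For $r>0$, put $H_r=\log U+r\log V$. Let $s_r$ be its minimizer on $[0,1]$, and let $\psi(r)=H_r(s_r)$. The function $\psi$ is concave and hence continuous. To the left of $J$ we have $s_r=0$, and to the right $s_r=1$, so that $\psi$ is affine on either side. On $J$, the map $r\mapsto s_r$ is the inverse of the above diffeomorphism. Write $\dot s_r>0$ for its derivative. From $H_r'(s_r)=0$ we obtain
\begin{equation}\label{eq:legendre}
 \log V(s_r)=\psi'(r),\qquad\log U(s_r)=\psi(r)-r\psi'(r),\qquad\psi''(r)=-H_r''(s_r)\,\dot s_r^2<0.
\end{equation}
In particular, $\psi$ determines $J$.

\emph{Step 3: the exponential rate.} Let $r=k/j$ with positive integers $j,k$, and put $\xi=(R\mu)^j(Q\mu)^k$. Let $(S_n)$ be a random walk with step law proportional to $e^{s_ry}\xi(\diff y)$. Then
\[
 \eps(\xi^n)=e^{jn\psi(r)}\,\E[g(S_n)],\qquad g(y)=\min(e^{-s_ry},e^{(1-s_r)y})\le1.
\]
The mean step is $jH_r'(s_r)$, with a one-sided derivative at the endpoints. It is zero if $r\in J$, finite and nonnegative if $s_r=0$, and finite and nonpositive if $s_r=1$. In each case the law of large numbers gives $n^{-1}\log g(S_n)\to0$, and hence $n^{-1}\log\E[g(S_n)]\to0$. So $\psi$ is known at rational points, and by continuity everywhere. It follows that $J$ is known, and by \eqref{eq:legendre} so are $U(s_r)$ and $V(s_r)$ for $r\in J$.

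\emph{Step 4: the prefactor.} Let $r=k/j\in J$. The steps are centered, with variance $\sigma^2=jH_r''(s_r)$. Their law has an atom at zero, and its support generates the same closed subgroup as that of $\mu$. This subgroup is $h\ZZ$, or $\RR$ if $h=0$.

For such a walk, the local limit theorem states that $\sigma\sqrt{2\pi n}\,\E[f(S_n)]$ converges to $h\sum_{l\in\ZZ}f(lh)$, or to $\int f$ if $h=0$, for every continuous $f$ with compact support (Breiman, 1968, Section~10.4). Moreover, $\sup_y\P[y\le S_n\le y+1]=O(n^{-1/2})$ (Petrov, 1975, Chapter~III). Since $g$ decays exponentially, the convergence extends to $f=g$. The limit is
\[
 \frac h2\Big(\coth\frac{hs_r}2+\coth\frac{h(1-s_r)}2\Big)\quad\text{if }h>0,\qquad\frac1{s_r}+\frac1{1-s_r}\quad\text{if }h=0,
\]
which equals $(\log\zeta_h)'(s_r)$ in both cases. By \eqref{eq:legendre},
\[
 \lim_{n\to\infty}\sqrt{2\pi jn}\;e^{-jn\psi(r)}\,\eps(\xi^n)=\frac{(\log\zeta_h)'(s_r)}{\sqrt{H_r''(s_r)}}=\frac1{\sqrt{-\psi''(r)}}\,\frac{\diff}{\diff r}\log\zeta_h(s_r).
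\]
The last derivative is thus known at rational points, and by continuity on all of $J$. For two chains with the same coefficients, we conclude that $\zeta_{\tilde h}(\tilde s_r)=\lambda\zeta_h(s_r)$ on $J$ for some $\lambda>0$. As $s_r$ ranges over $(0,1)$, this and Step~3 give \eqref{eq:conj}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rev}]
By \eqref{eq:rev}, the reversal of a regular chain is regular, with $1-\tau$ in place of $\tau$. Apply Theorem~\ref{thm:four} or Theorem~\ref{thm:all} to the chain and its reversal.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:runs}]
We work in the Banach algebra of measures with norm $\|\nu\|=\int e^{y/2}\,|\nu|(\diff y)$. There $R$ and $\eps$ are contractions with the same algebraic properties as before, and $\chi_k\le\|\mu\|^k$ with $\|\mu\|=\E[A_1^{1/2}]<1$.

We recall the argument for the Spitzer--Baxter identity. For $\|f\|<1$, the element $\Phi=\exp(-R\log(1-f))$ lies in the range of $R$, while $(1-f)\Phi\in1+\ker R$. Hence $\Phi=1+R(f\Phi)$. Iterating and applying $\eps$, we get
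\begin{equation}\label{eq:spitzer}
 1+\eps[f]+\eps[f,f]+\dots=\exp\{-\eps(\log(1-f))\}.
\end{equation}
Write $e_j=\chi(\{0,\dots,j\})$. The choice $f=z\mu$ gives the second equality in \eqref{eq:gf}.

Next take $f=(z-1)\sum_{k\ge1}\mu^k$, with $z$ slightly larger than one. Expanding the product $z^N=\prod_{t\ge1}\{1+(z-1)\mathbf 1(Y_t>1)\}$ shows that the left-hand side of \eqref{eq:spitzer} is $\E[z^N]$. Since $1-f=(1-z\mu)(1-\mu)^{-1}$,
\[
 \E[z^N]=\exp\Big(\sum_{k\ge1}\frac{\chi_k}k(z^k-1)\Big).
\]
Comparing power series, we find $\theta>0$ and $\P[N=j]=\theta e_j$. On the other hand, stationarity alone implies $\P[N=j]=\theta\P[K>j]$ whenever $\theta>0$ (Jan{\ss}en and Segers, 2022, Proposition~4.1). This proves \eqref{eq:gf}, and also $\theta=1/\E[K]$.

By stationarity again, $\P[L\ge j]=(e_{j-1}-e_j)/(1-\chi_1)$. Summation gives $\E[L]=1/(1-\chi_1)$, and \eqref{eq:equil} follows.
\end{proof}

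\begin{proof}[Proof of Proposition~\ref{prop:cons}]
Fix $T$. Two summands at distance $k$ in the numerator of $\hat\chi_n(T)$ have covariance at most $\min(v_n,C\eta^k)$ in absolute value, for some $\eta<1$. The numerator thus has variance $O(nv_n\log(1/v_n))=o((nv_n)^2)$, and its mean is $nv_n(\chi(T)+o(1))$. The denominator is the case $T=\{0\}$. Hence $\hat\chi_n(T)\to\chi(T)$ in probability. The weights $3^{-\max T}$ are summable, so $d(\hat\chi_n,\chi)\to0$ in probability too.

The set $\mathcal P$ is weakly compact. Each map $G\mapsto\chi_G(T)$ is continuous, because the minimum in \eqref{eq:coef} is a bounded continuous function of finitely many increments. Thus $\hat G_n$ exists, and $d(\chi_{\hat G_n},\chi)\le2d(\hat\chi_n,\chi)$. By Theorem~\ref{thm:all}, the continuous function $G\mapsto d(\chi_G,\chi)$ vanishes only at the law of $A_1$. By compactness, it is bounded away from zero outside any neighbourhood of that law. This proves (i).

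For (ii), note that $\hat\pi_n(j)=\hat\chi_n(\{0,\dots,j-1\})-\hat\chi_n(\{0,\dots,j\})$, which tends to $\P[K=j]$ in probability by \eqref{eq:gf}. As $\sum_j\hat\pi_n(j)=1$ whenever there is an exceedance, Scheff\'e's lemma completes the proof.
\end{proof}

\section*{References}
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Bahadur, R.~R. and R.~Ranga Rao (1960). On deviations of the sample mean. \emph{Ann. Math. Statist.} 31, 1015--1027.
\item Basrak, B. and J.~Segers (2009). Regularly varying multivariate time series. \emph{Stochastic Process. Appl.} 119, 1055--1080.
\item Baxter, G. (1960). An analytic problem whose solution follows from a simple algebraic identity. \emph{Pacific J. Math.} 10, 731--742.
\item Belmans, P., S.~Galkin and S.~Mukhopadhyay (2026). Can one hear the shape of a lattice random walk? arXiv:2610.08348.
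\item Borovkov, K. and S.~Novak (2010). On limiting cluster size distributions for processes of exceedances for stationary sequences. \emph{Statist. Probab. Lett.} 80, 1814--1818.
\item Breiman, L. (1968). \emph{Probability}. Addison-Wesley.
\item B\"ucher, A. and T.~Jennessen (2020). Statistical analysis for stationary time series at extreme levels: new estimators for the limiting cluster size distribution. arXiv:2011.04733.
\item Cartier, P. (1972). On the structure of free Baxter algebras. \emph{Adv. Math.} 9, 253--265.
\item Davis, R.~A., H.~Drees, J.~Segers and M.~Warcho\l{} (2018). Inference on the tail process with application to financial time series modeling. \emph{J. Econometrics} 205, 508--525.
\item Davis, R.~A. and T.~Mikosch (2009). The extremogram: a correlogram for extreme events. \emph{Bernoulli} 15, 977--1009.
\item Drees, H., A.~Jan{\ss}en and S.~Neblung (2021). Cluster based inference for extremes of time series. \emph{Stochastic Process. Appl.} 142, 1--33.
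\item Drees, H., J.~Segers and M.~Warcho\l{} (2015). Statistics for tail processes of Markov chains. \emph{Extremes} 18, 369--402. Numbering as in arXiv:1405.7721.
\item Hooghiemstra, G. and L.~E. Meester (1996). Computing the extremal index of special Markov chains and queues. \emph{Stochastic Process. Appl.} 65, 171--185.
\item Jan{\ss}en, A. and J.~Segers (2014). Markov tail chains. \emph{J. Appl. Probab.} 51, 1133--1153.
\item Jan{\ss}en, A. and J.~Segers (2022). Invariance properties of limiting point processes and applications to clusters of extremes. arXiv:2207.11204.
\item Kwa\'snicki, M. (2019). Random walks are determined by their trace on the positive half-line. arXiv:1902.08481.
\item Larsen, M. (2024). Can one hear the shape of a random walk? arXiv:2412.19762.
\item Oesting, M. and A.~Schnurr (2019). Ordinal patterns in clusters of subsequent extremes of regularly varying time series. arXiv:1902.01237.
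\item Perfekt, R. (1994). Extremal behaviour of stationary Markov chains with applications. \emph{Ann. Appl. Probab.} 4, 529--548.
\item Petrov, V.~V. (1975). \emph{Sums of Independent Random Variables}. Springer.
\item Robert, C.~Y. (2009). Inference for the limiting cluster size distribution of extreme values. \emph{Ann. Statist.} 37, 271--310.
\item Smith, R.~L. (1992). The extremal index for a Markov chain. \emph{J. Appl. Probab.} 29, 37--45.
\item Wendel, J.~G. (1960). Order statistics of partial sums. \emph{Ann. Math. Statist.} 31, 1034--1044.
\end{list}

\end{document}
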